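# Learning in Combinatorial Optimization: The Cost of Exploration on Smoothed Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent implements a solution to a fixed combinatorial problem in each of $N$ periods and observes the random costs of the ground elements it uses. Costs are independent, with known ranges and unknown distributions. In the worst case, regret grows with the size of a solution as well as with the size of the ground set $A$. We prove that the first dependence disappears when the mean costs are slightly random. Suppose that costs lie in $[0,1]$ and that each mean, given the others, has density at most $\phi$. Then one policy, which knows neither $\phi$ nor $N$, has expected regret $O(\phi|A|\ln^3N)$ for *every* family of solutions, with a universal constant. On some shortest path problems every policy incurs order $\phi|A|\ln^2N$ once $N$ exceeds a polynomial in $\phi$. The policy repeatedly solves a noisy version of the Optimality Cover Problem, using polynomially many calls to an optimization oracle. Thompson sampling obeys the analogous bound under correctly specified independent conjugate priors: Beta with parameters at least one, or Gaussian with variance at most that of the noise. Both results follow from a new isolation theorem that controls all near-optimal solutions at once.

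## 1 Introduction

**Motivation.** Routing, assignment and network design problems are often solved repeatedly, with costs that must be learned from the solutions in use. Modaresi, Sauré and Vielma (2014), henceforth MSV, argued that the factor contributed by the combinatorial structure can matter more for performance than the horizon. They reduced this factor by exploring only a cheap cover of a critical set of elements, and tested the idea on randomly generated instances. Their theory does not say how large the factor is on such instances.

Subsequent work has identified both the limit as $N\to\infty$ for a fixed instance and the worst-case rate. At horizons polynomial in $|A|$, however, the general bounds we know of pay for the size $s$ of the largest solution. For means with density at most $\phi$, they give $\min\{\phi s|A|,\sqrt{s|A|N}\}$ up to logarithmic factors. The factor $s$ has a real cause: among exponentially many solutions, some look good merely because of noise. We ask whether this obstacle is typical.

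**Main objectives and assumptions.** We keep the model of MSV: a known feasible set, independent costs with known ranges, and feedback on the elements of the implemented solution. We add the assumption of smoothed analysis. The mean costs are random, are drawn once before the first period, and have bounded conditional densities. We assume nothing about the feasible set or the shape of the cost distributions.

**Main contributions.** For simplicity, items i) and ii) are stated for costs in $[0,1]$.

i) **On smoothed instances, regret is polylogarithmic per ground element.** We give a policy with expected regret $O(\phi|A|\ln^3N)$ for every combinatorial problem and every $N\ge2$ (Theorem 4.2). Neither the size nor the number of solutions appears. For a $k\times k$ assignment problem with constant $\phi$ and $N=k^3$, this lowers the bound from $k^3$ to $k^2$, up to logarithms. Without smoothing, the same policy has regret $O(\sqrt{s|A|N\ln N}+|A|\ln^2N)$.

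ii) **These guarantees are nearly the best possible.** On a family of shortest path problems, they are tight up to logarithmic factors in $s$, $|A|$, $\phi$ and $N$ jointly, for $\phi\ge16$ and $N\ge|A|/s$. At long horizons the smoothed bound is within one factor $\ln N$ of optimal (Proposition 4.6).

iii) **The guarantees need only an oracle for the underlying problem.** Our policy makes polynomially many oracle calls (Proposition 5.1). Under the conjugate priors of Section 5.2, Thompson sampling achieves the smoothed bound with one call per period. Its bound can also be restricted to the elements that have a non-negligible chance of being optimal (Theorem 5.2).

The main technical result is Theorem 4.4. The classical isolation lemma says that random costs rarely produce a close runner-up. Our theorem says that the near-optimal solutions, taken together, cannot profit much from estimation noise, even when rarely used elements are estimated poorly.

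**The remainder of the paper.** Section 2 discusses earlier work. Section 3 sets up the model and shows why the classical isolation lemma is insufficient. Section 4 contains the policy, its guarantees and the lower bounds. Section 5 treats implementation, and Section 6 concludes. Proofs are in Appendix A.

## 2 Literature Review

**Combinatorial bandits.** Kveton et al. (2015) bound the regret of an index policy by a sum over elements of terms $s\ln N/\Delta_a$, where $\Delta_a$ is an element's gap. Averaging such a bound over smooth means gives order $\phi s|A|\ln^2N$. The worst-case rate is $\sqrt{s|A|N}$ up to logarithms (Audibert et al. 2014, Kveton et al. 2015).

For independent costs, the factor $s$ can be reduced or made logarithmic in the coefficient of $\ln N$ (Combes et al. 2015, Degenne and Perchet 2016, Perrault et al. 2020, Zhang and Combes 2024). It then remains in other terms, which dominate at polynomial horizons. Cuvelier et al. (2021) compute the asymptotically optimal exploration for Gaussian costs and several classes of problems.

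**Exploration by design.** The policy closest to ours is that of Wagenmaker et al. (2021). In each phase it minimizes exploration cost subject to a Gaussian width constraint, using stochastic Frank–Wolfe iterations. We borrow that design principle, together with the cycles and the use of known ranges in MSV. Their bound involves a width parameter that can be of order $s|A|$, divided by the minimum gap. What is new here is the bound on the *value* of the design problem.

**Bayesian regret.** Lai (1987) showed that classical bandits with smooth priors have Bayes regret of order $\ln^2N$, with a constant given by an integral over ties. Atsidakou et al. (2023) obtained finite-time logarithmic bounds for upper confidence policies in classical and linear bandits, and left Thompson sampling open. For general combinatorial problems, Russo and Van Roy (2016) bound the Bayes regret of Thompson sampling by $\sqrt{s|A|N}$ up to logarithms; see also Bubeck and Sellke (2020).

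**Smoothed analysis.** The viewpoint is due to Spielman and Teng (2004). The isolation lemma comes from Mulmuley et al. (1987), and its bounded-density form from Beier and Vöcking (2006). Our proof also uses the Gaussian level-one inequality (see O'Donnell 2014) and the Hessian of a Gaussian-smoothed value function, as in Abernethy et al. (2014).

## 3 Smoothed Formulation vs. Worst-Case Instances

### 3.1 Problem formulation

**Model primitives.** Let $\mathcal S$ be a nonempty family of subsets of a finite set $A$, and let $s:=\max_{S\in\mathcal S}|S|$. We identify sets with their incidence vectors and put $P:=\operatorname{conv}(\mathcal S)$. For $c\in\mathbb R^A$ and $x\in P$, define

$$z(c):=\min_{S\in\mathcal S}c\cdot S,\qquad \Delta_c(x):=c\cdot x-z(c).$$

An *oracle call* returns a solution attaining $z(c)$. Products of vectors written without a dot are coordinatewise. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^A$, and $K$ denotes a universal constant that may change from line to line.

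In period $n$ the agent chooses $S_n\in\mathcal S$, possibly at random, and then pays and observes $(b_{a,n}:a\in S_n)$. Given the instance $F=(F_a)_{a\in A}$, the costs $b_{a,n}\sim F_a$ are independent across elements and periods. Each $F_a$ is supported in a known interval $[l_a,u_a]$ of length $w_a>0$. Let $W:=\sum_aw_a$, and let $\theta$ be the vector of mean costs. The regret of a policy $\pi$ is

$$R^\pi(F,N):=\sum_{n=1}^N\mathbb E_F\,\Delta_\theta(S_n).$$

**Definition 3.1 (Smooth instance).** *A random vector $\theta$ is $\phi$-smooth, for $\phi=(\phi_a)_{a\in A}$, if each $\theta_a$ has a conditional density at most $\phi_a$ given the other coordinates. A random instance is $\phi$-smooth if its mean vector is. We write*

$$\Phi:=\sum_{a\in A}\phi_aw_a^2 .$$

For example, an adversary may place an interval of length $1/\phi_a$ inside each range. The means are drawn independently and uniformly from these intervals, and the adversary then picks any distributions with those means. Since $\phi_aw_a\ge1$, we always have $W\le\Phi$.

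### 3.2 Why gaps are not enough

Define the threshold

$$\tau_a:=\min_{S\not\ni a}\theta\cdot S-\min_{S\ni a}(\theta\cdot S-\theta_a),\tag{1}$$

with $\min\emptyset=\infty$. It does not depend on $\theta_a$. Element $a$ belongs to every optimal solution if $\theta_a<\tau_a$, and to none if $\theta_a>\tau_a$. Hence the gap $\Delta_a:=|\theta_a-\tau_a|$ satisfies $\mathbb P\{\Delta_a\le\varepsilon\}\le2\phi_a\varepsilon$. This is the isolation lemma.

One might hope to bound regret by $\sum_a1/\Delta_a$ times logarithmic factors, and then average. No such bound holds for general families.

**Proposition 3.2.** *For each $s\ge64$ there is a family of solutions of size $s$ on $2s$ elements with the following property. At $N=\lfloor s^2/2048\rfloor$, every policy has regret at least $N/2$ on some Bernoulli instance in which all solutions but one have gap at least $1$.*

Here $\sum_a1/\Delta_a\le|A|$, while regret is of order $|A|^2$. The construction is in the spirit of a pure exploration lower bound of Chen et al. (2017). To remove the factor $s$, we must show that smoothing eliminates such configurations.

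## 4 The Noisy Cover Problem

### 4.1 Covering with a finite budget

The Optimality Cover Problem of MSV seeks the cheapest collection of solutions such that $z(c)$ does not fall when all uncovered elements are lowered to their bounds $l_a$. With a finite budget, coverage is a matter of degree.

Suppose that we implement $t\ge2$ solutions drawn from a distribution with mean $\lambda\in P$. Element $a$ is then observed about $t\lambda_a$ times. Set

$$\beta_a(\lambda):=\frac{8\ln t}{8\ln t+t\lambda_a}\,w_a,\qquad \sigma_a(\lambda):=\frac{w_a}{\sqrt{1+t\lambda_a}}.$$

The first quantity allows a barely covered element to move across its range. The second is the scale of the sampling error.

**Definition 4.1.** *For $\kappa>0$, let*

$$H_t(c,\lambda;\kappa):=\mathbb E\max_{x\in P}\big\{\kappa\big(\beta(\lambda)+\sigma(\lambda)G\big)\cdot x-\Delta_c(x)\big\}.$$

*The Noisy Cover Problem (NCP) is*

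$$J_t(c;\kappa):=\min_{\lambda\in P}\big\{\Delta_c(\lambda)+H_t(c,\lambda;\kappa)\big\}.\tag{2}$$

The first term in (2) is the regret of the cover. The second equals $z(c)-\mathbb E\,z(c-\kappa\beta-\kappa\sigma G)$, the expected fall in the optimal value under the remaining uncertainty. Both terms are nonnegative.

### 4.2 An adaptive policy

**Algorithm 1 (NCP-based policy $\pi$).** Set $c^1:=(l_a)_{a\in A}$. For cycles $k=1,2,\dots$, with $t:=2^k$:

1. Find a distribution on $\mathcal S$ whose mean $\lambda^k$ solves (2) for $c=c^k$ and $\kappa=240$, with expected additive error at most $W/t$.
2. Draw $t$ solutions independently from this distribution and implement them.
3. Let $c^{k+1}_a$ be the average cost observed for $a$ during this cycle, or $l_a$ if there was no observation.

The policy uses only the ranges and the oracle. It has no initial phase that covers all of $A$, which by itself could cost order $s|A|$.

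**Theorem 4.2.** *Consider the model of Section 3.1, with any family $\mathcal S$ and any $N\ge2$.*

*(i) For every $\phi$-smooth random instance,*

$$\mathbb E\,R^\pi(F,N)\le K\,\Phi\ln^3N .$$

*(ii) If $w_a\le1$ for all $a$, then for every fixed instance,*

$$R^\pi(F,N)\le K\big(\sqrt{s|A|N\ln N}+|A|\ln^2N\big).$$

The statistical part of the proof reduces regret to the value of NCP at the true means.

**Proposition 4.3.** *For every instance $F$ in the model of Section 3.1,*

$$R^\pi(F,N)\le147\sum_{k\ge1:\,2^k\le N+1}\big(2^kJ_{2^k}(\theta;480)+W\big).$$

It remains to understand how large this value typically is.

### 4.3 An isolation theorem

A *rule* is a measurable map $x:\mathbb R^A\to P$, which we view as a way of choosing a solution after seeing noise. Its *profile* is the pair

$$\lambda:=\mathbb E\,x(G),\qquad m:=\mathbb E\,[G\,x(G)].$$

Thus $\lambda_a$ measures how often the rule uses $a$, and $m_a$ measures how strongly it follows the noise on $a$. Let $\mathcal K$ be the set of all profiles. For weights $\omega\in\mathbb R_+^A$, define

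$$V_t(\theta;\omega):=\max_{(\lambda,m)\in\mathcal K}\Big\{\sum_{a\in A}\frac{\omega_am_a}{\sqrt{1+t\lambda_a}}-\Delta_\theta(\lambda)\Big\}.\tag{3}$$

The sum is what the rule appears to gain from noise if each element has been observed in proportion to its use. The last term is what the rule actually loses.

**Theorem 4.4 (Isolation).** *For every family $\mathcal S$, every $\phi$-smooth $\theta$, every $\omega\in\mathbb R_+^A$ and every real $t\ge2$,*

$$\mathbb E\,V_t(\theta;\omega)\le\frac1t\sum_{a\in A}\big(\omega_a+6\phi_a\omega_a^2\ln^2t\big).$$

The rule in (3) may depend on $\theta$ arbitrarily. The proof shows that a large gain forces the maximizing $\lambda$ to be sensitive to $\theta$. Specifically, it bounds $V_t$ pointwise in terms of the derivatives $-\partial\ln(1+t\lambda_a)/\partial\theta_a$. Since $\lambda_a$ is monotone in $\theta_a$, each such derivative integrates to at most $\ln(1+t)$ along a line, whatever the combinatorial structure.

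Duality connects (3) to NCP.

**Lemma 4.5.** *NCP is a convex program, and for every $c$,*

$$J_t(c;\kappa)\le\frac{16\kappa W\ln t}{t}+\frac12V_t(c;3\kappa w).$$

### 4.4 A limit on achievable performance

Consider the shortest path problem on a series of $s$ bundles, each consisting of $k\ge2$ parallel arcs, so that $|A|=sk$. Costs are Bernoulli, and all $\phi_a$ equal a common value $\phi$. Thus $\Phi=\phi|A|$.

**Proposition 4.6.** *The following bounds hold for every policy, even one that knows the law of $\theta$.*

*(i) If $\phi\ge16$ and $N\ge k$, there is a $\phi$-smooth law under which the expected regret is at least*

$$\tfrac1{1536}\min\big\{\phi|A|,\sqrt{s|A|N}\big\}.$$

*(ii) Let $k=2$, $\phi\ge2$ and $N\ge16\phi^2$. If the means are independent and uniform on an interval of length $1/\phi$ centered at $1/2$, the expected regret is at least*

$$\tfrac1{704}\,\phi|A|\ln^2\!\big(N/(16\phi^2)\big).$$

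These problems consist of separate classical bandits, and the proofs use standard arguments. Combined with Theorem 4.2, they show that no combinatorial structure has a worse smoothed guarantee than separate bandits, up to logarithmic factors.

## 5 Practical Policy Implementation

### 5.1 Solving NCP with an oracle

**Proposition 5.1.** *Step 1 of Algorithm 1 can be carried out by a randomized procedure that uses $O(|A|\,t^{15/2})$ oracle calls and polynomially many arithmetic operations and Gaussian draws.*

We have not optimized this exponent or the constants in Algorithm 1. When a conjugate prior is available, a much simpler policy suffices.

### 5.2 One oracle call per period

In this subsection the means are independent, the agent knows their priors, and each element is of one of two types.

* **Bernoulli.** The costs are Bernoulli, and $\theta_a$ has a Beta prior with both parameters at least $1$. Let $\nu_a$ be the sum of the parameters, and let $w_a:=1$.
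* **Gaussian.** The costs are $\mathcal N(\theta_a,w_a^2)$, and $\theta_a$ has a Gaussian prior with any mean and with variance $w_a^2/\nu_a$, where $\nu_a\ge1$.

Let $\phi_a$ be the maximum of the prior density. Let $\pi_a$ be the prior probability that $a$ belongs to the optimal solution. In each period, Thompson sampling draws a vector from the posterior and implements a solution that is optimal for it.

**Theorem 5.2.** *In this model, for every family $\mathcal S$, every $C\subseteq A$ and every $n\ge1$, Thompson sampling satisfies*

$$\mathbb E\,\Delta_\theta(S_n)\le K\Big(\frac{\ln^2(n+1)}{n}\sum_{a\in C}\phi_aw_a^2+\sum_{a\notin C}w_a\pi_a\sqrt{2\ln(1/\pi_a)}\Big).$$

*Terms with $\pi_a=0$ are read as zero. In particular, its Bayes regret is at most $K\Phi\ln^3N$ for $N\ge2$.*

With Bernoulli costs and uniform priors, the Bayes regret is therefore $O(|A|\ln^3N)$ for every combinatorial problem. The set $C$ is a Bayesian counterpart of the critical set of MSV. The policy need not know it, and elements outside it are charged only through their chance of being optimal.

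## 6 Final Remarks and Extensions

For independent costs with smooth means, the difficulty created by exponentially many solutions is atypical. Each ground element can be charged as if it belonged to a classical bandit, up to logarithmic factors.

Three questions remain. First, our upper and lower bounds differ by a factor $\ln N$, which we have not been able to remove. Second, both upper bounds use independence of the costs and element-level feedback, and we make no claim when only total costs are observed. Third, we do not know a policy that attains Theorem 4.2 with one oracle call per period and no prior.

## A Omitted Proofs and Complementary Material

The lower bounds use the chain rule for relative entropy and the inequalities of Fano, Pinsker and Bretagnolle–Huber (see Lattimore and Szepesvári 2020). They also use the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

### A.1 Appendix for Section 3

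**Proof of Proposition 3.2.** By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}$ of $\{0,1\}^s$. Greedy selection therefore gives a set $\mathcal Y$ of at least $e^{s/8}$ words at pairwise distance at least $s/4$.

Let $A:=\{1,\dots,s\}\times\{0,1\}$, with solutions $S^y:=\{(i,y_i):i\le s\}$ for $y\in\mathcal Y$. In instance $y$, the means are $1/2-4/s$ on $S^y$ and $1/2$ elsewhere. Every other solution then has gap at least $1$.

Draw $y$ uniformly. Relative to the instance with all means $1/2$, each period contributes relative entropy at most $s\cdot4(4/s)^2=64/s$. The mutual information between $y$ and the history is thus at most $64N/s\le s/32$. Fano's inequality gives, for all $n\le N$,

$$\mathbb P\{S_n=S^y\}\le\frac{s/32+\ln2}{s/8}\le\frac12 .$$

The average regret is therefore at least $N/2$. ∎

### A.2 Appendix for Section 4

#### A.2.1 Gaussian preliminaries

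Let $\gamma$ denote the standard Gaussian density, in any dimension. The rules form a closed, bounded, convex subset of Gaussian $L^2$, so they are weakly compact. Hence $\mathcal K$ is compact and convex. All profiles satisfy $|m_a|\le1$.

**Lemma A.1 (Level-one inequality).** *Let $f(h)=\int\gamma(y-h)\,M(dy)$ for a nonnegative measure $M$, and suppose that $f\le1$ everywhere. Then, for $t\ge2$,*

$$|\nabla f(0)|\le f(0)\sqrt{2\ln(1/f(0))}\le\big(f(0)+1/t\big)\sqrt{2\ln t}.$$

*Proof.* If $f(0)=0$, then $M=0$. Otherwise, $\xi:=\nabla f(0)/f(0)$ is the mean of the probability measure $\gamma M/f(0)$. Since $\gamma(y-h)=\gamma(y)e^{h\cdot y-|h|^2/2}$, Jensen's inequality gives $1\ge f(\xi)\ge f(0)e^{|\xi|^2/2}$. This is the first inequality.

The second is immediate if $f(0)\ge1/t$. Otherwise it holds because $y\sqrt{\ln(1/y)}$ increases on $(0,1/2]$. ∎

For a rule $x$, let $(\lambda(h),m(h))\in\mathcal K$ be the profile of the shifted rule $g\mapsto x(g+h)$. These are smooth functions of $h$, and

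$$\lambda_a(h)=\int\gamma(y-h)\,x_a(y)\,dy,\qquad m_a(h)=\partial_a\lambda_a(h).\tag{A-1}$$

In particular, Lemma A.1 applies to $\lambda_a(\cdot)$.

Call a rule *greedy for* $(c,\sigma)$, where $\sigma>0$, if $x(g)$ minimizes $(c-\sigma g)\cdot x$ over $P$ for almost every $g$. The minimizer is unique for almost every $g$.

**Lemma A.2.** *For a greedy rule, $m_a(\cdot)$ satisfies the hypotheses of Lemma A.1. In particular, $m\ge0$.*

*Proof.* As in (1), there is a function $T$ with values in $[-\infty,\infty]$ such that $x_a(g)=\mathbf 1\{g_a>T(g_{-a})\}$ almost everywhere. Integrating first in $g_a$ gives

$$m_a(h)=\int\gamma\big(T(y)-h_a\big)\,\gamma(y-h_{-a})\,dy\le\frac1{\sqrt{2\pi}},$$

with $\gamma(\pm\infty)=0$. Take $M$ to be the image of Lebesgue measure under $y\mapsto(T(y),y)$, restricted to the points where $T$ is finite. ∎

#### A.2.2 Proof of Theorem 4.4

Because $|m_a|\le1$, the function $V_t$ is Lipschitz in $\omega$, uniformly in $\theta$. We may therefore assume $\omega>0$. Put

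$$\Omega:=\sum_a\omega_a,\qquad \rho_a(y):=\frac{\omega_a}{\sqrt{1+ty}},\qquad U(\theta):=\max_{(\lambda,m)\in\mathcal K}\Big\{\sum_a\rho_a(\lambda_a)m_a-\theta\cdot\lambda\Big\}.$$

Then $V_t=U+z$, and $U$ is convex.

Let $\Lambda_b(\theta)$ be minus the right derivative of $U$ in $\theta_b$. It lies in $[0,1]$ and is nonincreasing in $\theta_b$. On each line parallel to the $b$th axis, $D_b:=-\partial\Lambda_b/\partial\theta_b\ge0$ exists almost everywhere. By smoothness, all the $D_b$ exist at $\theta$ with probability one.

Fix such a $\theta$ and a maximizing rule $x$ with profile $(\lambda,m)$. Let $e_b$ be the $b$th unit vector. Since $U(\theta+re_b)\ge U(\theta)-r\lambda_b$ for all $r$, we have $\lambda_b=\Lambda_b(\theta)$. Define

$$\sigma_a:=\rho_a(\lambda_a),\qquad c_a:=\theta_a-\rho_a'(\lambda_a)m_a,\qquad B:=\sigma\cdot m .$$

Note that $V_t(\theta;\omega)=B-\Delta_\theta(\lambda)\le B$.

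**Step 1 (The maximizer is greedy).** By first-order optimality on the convex set $\mathcal K$, the profile $(\lambda,m)$ maximizes $\sigma\cdot m'-c\cdot\lambda'$ over $(\lambda',m')\in\mathcal K$. Thus $x$ maximizes $\mathbb E[(\sigma G-c)\cdot x(G)]$ among all rules, so it is greedy for $(c,\sigma)$. Lemmas A.1 and A.2 give $m\ge0$ and

$$|\nabla\lambda_a(0)|\le(\lambda_a+1/t)\sqrt{2\ln t},\qquad|\nabla m_a(0)|\le(m_a+1/t)\sqrt{2\ln t}.\tag{A-2}$$

**Step 2 (Shifting the rule loses little).** Define

$$Q(h):=\sum_a\rho_a(\lambda_a(h))\,m_a(h)-\theta\cdot\lambda(h),$$

so that $Q(0)=U(\theta)$. Write $\mathcal L:=\sum_b\partial_b^2$. At $h=0$, the chain rule gives

$$\mathcal LQ=\mathcal L\big[\sigma\cdot m(h)-c\cdot\lambda(h)\big]+\sum_a\Big(2\rho_a'(\lambda_a)\,\nabla\lambda_a\cdot\nabla m_a+\rho_a''(\lambda_a)\,m_a|\nabla\lambda_a|^2\Big).\tag{A-3}$$

To evaluate the first term, let $Z(h):=\mathbb E\max_{y\in P}(\sigma(G+h)-c)\cdot y$. Since $x$ is greedy,

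$$\partial_aZ(h)=\sigma_a\lambda_a(h),\qquad Z(h)=\sigma\cdot m(h)-c\cdot\lambda(h)+\sum_a\sigma_ah_a\lambda_a(h).$$

By (A-1), at $h=0$ we have $\mathcal LZ=B$ and $\mathcal L\sum_a\sigma_ah_a\lambda_a(h)=2B$. The first term of (A-3) therefore equals $-B$.

The terms containing $\rho_a''$ are nonnegative. Moreover, $2|\rho_a'(\lambda_a)|=\sigma_a/(\lambda_a+1/t)$. By (A-2), the $a$th cross term is at least $-2\sigma_a(m_a+1/t)\ln t$. Using $\sigma_a\le\omega_a$, we obtain

$$\mathcal LQ(0)\ge-(1+2\ln t)(B+\Omega/t).\tag{A-4}$$

**Step 3 (A large gain forces curvature).** Let $\eta:=1/(1+2\ln t)$. For each $b$ and each real $\varepsilon$, use the rule shifted by $\varepsilon\eta e_b$ at the cost vector $\theta-\varepsilon\sigma_be_b$. This gives

$$U(\theta-\varepsilon\sigma_be_b)\ge Q(\varepsilon\eta e_b)+\varepsilon\sigma_b\,\lambda_b(\varepsilon\eta e_b),$$

with equality at $\varepsilon=0$. Both sides have second-order expansions at zero. Comparing them, and using (A-1), yields

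$$\sigma_b^2D_b\ge\eta^2\partial_b^2Q(0)+2\eta\sigma_bm_b .$$

Summing over $b$ and applying (A-4),

$$\sum_b\sigma_b^2D_b\ge2\eta B-\eta(B+\Omega/t)=\eta(B-\Omega/t).$$

Consequently,

$$V_t(\theta;\omega)\le\frac\Omega t+(1+2\ln t)\sum_b\omega_b^2\,\frac{D_b(\theta)}{1+t\Lambda_b(\theta)}.\tag{A-5}$$

**Step 4 (Integration).** Fix $\theta_{-b}$. The last fraction in (A-5) is the almost-everywhere derivative of the nondecreasing function

$$\theta_b\mapsto-\frac{\ln(1+t\Lambda_b(\theta))}{t}.$$

Its integral over $\mathbb R$ is therefore at most $\ln(1+t)/t$. By smoothness, its expectation is at most $\phi_b\ln(1+t)/t$. The theorem follows because $(1+2\ln t)\ln(1+t)\le6\ln^2t$ for $t\ge2$. ∎

#### A.2.3 Performance of the NCP-based policy

**Proof of Lemma 4.5.** Let $\mathcal K_+:=\{(p,m)\in\mathcal K:m\ge0\}$, a compact convex set. The maximum inside $H_t$ is attained by a greedy rule. By Lemma A.2,

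$$H_t(c,\lambda;\kappa)=\max_{(p,m)\in\mathcal K_+}\big\{\kappa\beta(\lambda)\cdot p+\kappa\sigma(\lambda)\cdot m-\Delta_c(p)\big\}.$$

The expression in braces is convex in $\lambda$ and affine in $(p,m)$. Hence NCP is convex, and the minimax theorem lets us choose $\lambda$ after $(p,m)$.

Take $\lambda:=(p+S^*)/2$, where $S^*$ is optimal for $c$. Then

$$\Delta_c(\lambda)=\tfrac12\Delta_c(p),\qquad\beta_a(\lambda)p_a\le\frac{16w_a\ln t}{t},\qquad\sigma_a(\lambda)\le\sqrt2\,\sigma_a(p).$$

It follows that

$$J_t(c;\kappa)\le\frac{16\kappa W\ln t}{t}+\frac12\max_{\mathcal K_+}\big\{2\sqrt2\,\kappa\,\sigma(p)\cdot m-\Delta_c(p)\big\}.$$

Since $2\sqrt2\le3$ and $m\ge0$, the maximum is at most $V_t(c;3\kappa w)$. ∎

**Proof of Proposition 4.3.** Fix $F$ and a solution $S^*$ that is optimal for $\theta$. Measure the error of the $k$th estimate by

$$\varepsilon_k:=\max_{x\in P}\big\{|(c^k-\theta)\cdot(x-S^*)|-\tfrac12\Delta_\theta(x)\big\}\ge0.$$

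Note that $\varepsilon_1\le W$. Consider cycle $k$, and write $t=2^k$, $c=c^k$ and $\lambda=\lambda^k$. Let $\delta_k$ be the optimization error in Step 1 of the algorithm.

**Step 1 (The cover is good for the true means).** For every $x\in P$,

$$\tfrac12\Delta_\theta(x)-\varepsilon_k\le c\cdot(x-S^*)\le\tfrac32\Delta_\theta(x)+\varepsilon_k .$$

In particular, $\min_{x\in P}c\cdot(x-S^*)\in[-\varepsilon_k,0]$. Hence

$$\tfrac12\Delta_\theta-\varepsilon_k\le\Delta_c\le\tfrac32\Delta_\theta+2\varepsilon_k\quad\text{on }P.$$

Substituting in the definition of $H_t$, and using $\frac32\le2$, gives for every $\lambda'\in P$

$$2H_t(\theta,\lambda';120)-2\varepsilon_k\le H_t(c,\lambda';240)\le\tfrac12H_t(\theta,\lambda';480)+\varepsilon_k .$$

Therefore $J_t(c;240)\le\frac32J_t(\theta;480)+3\varepsilon_k$. Writing $H:=H_t(\theta,\lambda;120)$, we conclude that

$$\tfrac12\Delta_\theta(\lambda)+2H\le6\varepsilon_k+\tfrac32J_t(\theta;480)+\delta_k .\tag{A-6}$$

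**Step 2 (The cover produces a good estimate).** Condition on the past and on the distribution found by the algorithm. Let $n_a$ be the number of observations of $a$ in this cycle. Split the error $c^{k+1}-\theta$ as $\xi^1+\xi^2+\xi^3$, according to three classes of elements:

1. $t\lambda_a\ge8\ln t$ and $n_a\ge t\lambda_a/2$;
2. $t\lambda_a<8\ln t$;
3. $t\lambda_a\ge8\ln t$ and $n_a<t\lambda_a/2$.

Every coordinate error is at most $w_a$ in absolute value. By the Chernoff bound, an element is in the third class with probability at most $1/t$. Thus $\mathbb E\|\xi^3\|_1\le W/t$.

In the second class, $w_a\le2\beta_a(\lambda)$. Jensen's inequality gives $120\,\beta(\lambda)\cdot x\le\Delta_\theta(x)+H$ for all $x\in P$, including $S^*$. Therefore

$$|\xi^2\cdot(x-S^*)|\le2\beta(\lambda)\cdot(x+S^*)\le\frac{\Delta_\theta(x)+2H}{60}.$$

For the first class we use a Gaussian comparison. Let $X$ be centered with range of length $w$, let $X'$ be an independent copy, let $\epsilon$ be a uniform sign, and let $g$ be standard Gaussian. For convex $f$,

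$$\mathbb Ef(X)\le\mathbb Ef(X-X')\le\mathbb Ef(w\epsilon)\le\mathbb Ef\big(w\sqrt{\pi/2}\,g\big).$$

The outer inequalities are Jensen's. The middle one holds because $X-X'$ is symmetric and lies in $[-w,w]$.

Condition also on the solutions drawn for the cycle, which are independent of its costs. Apply the comparison to one observed cost at a time. In the first class $n_a\ge(1+t\lambda_a)/3$, so the resulting variance $\pi w_a^2/(2n_a)$ is at most $9\sigma_a(\lambda)^2$. Adding independent Gaussian noise can only increase the expectation of a convex function. Hence, for every convex $f$ on $\mathbb R^A$,

$$\mathbb Ef(\pm\xi^1)\le\mathbb Ef\big(3\sigma(\lambda)G\big).$$

Take $f(\xi):=\max_{x\in P}\{40\,\xi\cdot(x-S^*)-\Delta_\theta(x)\}\ge0$. Since $\mathbb E[\sigma(\lambda)G\cdot S^*]=0$ and $\beta\ge0$, we have $\mathbb Ef(3\sigma(\lambda)G)\le H$. Thus $Y:=f(\xi^1)+f(-\xi^1)$ satisfies $\mathbb EY\le2H$, and

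$$|\xi^1\cdot(x-S^*)|\le\frac{\Delta_\theta(x)+Y}{40}\quad\text{for all }x\in P.$$

Adding the three contributions gives $\varepsilon_{k+1}\le Y/40+H/30+\|\xi^3\|_1$. Its conditional expectation is therefore at most

$$H/12+W/t.\tag{A-7}$$

**Step 3 (Summing over cycles).** Let $E_k:=2^k\,\mathbb E\varepsilon_k$ and $I_k:=2^kJ_{2^k}(\theta;480)+W$. Equations (A-6) and (A-7), with $\mathbb E\delta_k\le W/t$, imply

$$E_{k+1}\le\tfrac12E_k+4I_k,\qquad E_1\le2W\le2I_1 .$$

Thus $\sum_{k\le j}E_k\le12\sum_{k\le j}I_k$ for every $j$. By (A-6), the regret in cycle $k$, complete or not, is at most $12E_k+3I_k$. Cycle $k$ starts in period $2^k-1$, and the result follows. ∎

**Proof of Theorem 4.2.** For (i), Lemma 4.5, Theorem 4.4 and $W\le\Phi$ give

$$t\,\mathbb EJ_t(\theta;480)\le K\Phi\ln^2t .$$

Substitute this in Proposition 4.3.

For (ii), by (A-1) and Lemma A.1 every profile satisfies $m_a\le(\lambda_a+1/t)\sqrt{2\ln t}$. Since $\sum_a\lambda_a\le s$, the Cauchy–Schwarz inequality gives

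$$tV_t(\theta;1440w)\le K\sqrt{\ln t}\,\max_{\lambda\in P}\sum_a\sqrt{1+t\lambda_a}\le K\sqrt{\ln t}\,\big(|A|+\sqrt{s|A|t}\big).$$

Apply Lemma 4.5 and Proposition 4.3 again. ∎

#### A.2.4 A limit on achievable performance

**Proof of Proposition 4.6.** Regret is a sum of nonnegative contributions from the bundles. We bound one contribution, conditioning on the means in the other bundles.

(i) Put

$$\delta:=\max\big\{2/\phi,\sqrt{k/(48N)}\big\}<0.15,\qquad N':=\lfloor k/(48\delta^2)\rfloor .$$

Then $k/(96\delta^2)\le N'\le N$. Independently in each bundle, choose an arc $j$ uniformly and set

$$\theta_a:=\tfrac12+U_a-\delta\,\mathbf 1\{a=j\},$$

with the $U_a$ independent and uniform on $[0,\delta/2]$. This law is $\phi$-smooth. Each use of an arc other than $j$ costs at least $\delta/2$.

Condition on the $U_a$. Let $T_j$ count the uses of $j$ in the first $N'$ periods. Let $\mathbb E_j$ refer to the instance with distinguished arc $j$, and $\mathbb E_0$ to the instance with no distinguished arc in this bundle. The relative entropy per observation of $j$ is at most $6\delta^2$. Pinsker's inequality gives

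$$\mathbb E_jT_j\le\mathbb E_0T_j+N'\sqrt{3\delta^2\,\mathbb E_0T_j}.$$

The average over $j$ is at most $N'/k+N'\sqrt{3\delta^2N'/k}\le3N'/4$. The bundle therefore contributes at least $\delta N'/8\ge k/(768\delta)$. Multiply by $s$.

(ii) Take $y$ in the middle half of the interval and $N^{-1/2}\le\Delta\le1/(4\phi)$. Compare the means $(y,y+\Delta)$ and $(y,y-\Delta)$, and let $R$ be the sum of the bundle's regrets under the two.

Under the first, the second arc is used at most $R/\Delta$ times in expectation. Each use contributes relative entropy at most $22\Delta^2$. Apply the Bretagnolle–Huber inequality to the event that this arc is used more than $N/2$ times. It gives

$$R\ge\frac{N\Delta}{4}\,e^{-22\Delta R}.$$

Since $xe^x\le e^{2x}$, we get $R\ge\ln(N\Delta^2)/(44\Delta)$. The two means have joint density $\phi^2$, so the bundle contributes at least

$$\frac\phi2\int_{N^{-1/2}}^{1/(4\phi)}\frac{\ln(N\Delta^2)}{44\Delta}\,d\Delta=\frac{\phi}{352}\ln^2\frac{N}{16\phi^2}.$$

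There are $|A|/2$ bundles. ∎

### A.3 Appendix for Section 5

**Proof of Proposition 5.1.** The objective in (2) is $f(\lambda)=c\cdot\lambda-\mathbb E\,z(c-\kappa\beta-\kappa\sigma G)$, with $\kappa=240$. Its gradient is

$$\partial_af=c_a+\kappa\beta_a'\,p_a+\kappa\sigma_a'\,m_a,$$

where $(p,m)$ is the profile of the greedy rule for $(c-\kappa\beta,\kappa\sigma)$. One oracle call gives an unbiased sample of $(p,m)$. The first derivatives of $\beta_a$ and $\sigma_a$ are $O(w_at)$, and the second derivatives are $O(w_at^2)$. Averaging $M$ samples thus estimates $\nabla f$ with expected $\ell_1$ error $O(Wt/\sqrt M)$.

By differentiating the Gaussian density, the derivatives of $p_a$ and $m_a$ with respect to $\beta_b$ and $\sigma_b$ are $O(1/\sigma_b)$. Since $\sigma_b\ge w_b/\sqrt{1+t}$, their derivatives with respect to $\lambda_b$ are $O(t^{3/2})$. Hence $|\partial_b\partial_af|=O(w_at^{5/2})$, and

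$$|v^\top\nabla^2f\,v|\le\Gamma:=KW|A|t^{5/2}\quad\text{whenever }\|v\|_\infty\le1.$$

Run Frank–Wolfe iterations from any solution. At iteration $j\ge0$, move a fraction $\alpha_j:=2/(j+2)$ of the way toward the solution that minimizes the estimated gradient. If $d_j$ is the optimality gap and $\zeta_j$ is the gradient error, convexity gives

$$d_{j+1}\le(1-\alpha_j)d_j+\alpha_j\|\zeta_j\|_1+\alpha_j^2\Gamma/2 .$$

By induction, $\mathbb Ed_T\le2\Gamma/(T+2)+O(Wt/\sqrt M)$ for $T\ge1$. Suitable choices $T=O(|A|t^{7/2})$ and $M=O(t^4)$ make this at most $W/t$. The final iterate is an explicit mixture of solutions. ∎

**Proof of Theorem 5.2.** Let $\mathcal F_n$ be the history before period $n$, and let $\mathbb E_n$ denote conditional expectation given it. The posterior is a product. Write $h_{a,n}$ and $\mu_{a,n}$ for the posterior density and mean of $\theta_a$. Let $\nu_{a,n}$ be $\nu_a$ plus the number of observations of $a$.

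The optimal solution $S^*$ is almost surely unique, and

$$p_{a,n}:=\mathbb P\{a\in S^*\mid\mathcal F_n\}=\mathbb P\{a\in S_n\mid\mathcal F_n\}.$$

Let $v_a(y):=w_a^2$ in the Gaussian case, and $v_a(y):=y(1-y)$ on $[0,1]$ in the Bernoulli case. In both cases, differentiation verifies that

$$\int_{-\infty}^y(\mu_{a,n}-u)\,h_{a,n}(u)\,du=\frac{v_a(y)\,h_{a,n}(y)}{\nu_{a,n}}.\tag{A-8}$$

**Step 1 (An exact recursion).** With $\tau_a$ as in (1), define

$$q_{a,n}:=\mathbb E_n\big[v_a(\tau_a)\,h_{a,n}(\tau_a)\big]\ge0 .$$

The integrand is read as zero when $\tau_a$ is infinite or outside the support. By (A-8),

$$\mathbb E_n\big[(\mu_{a,n}-\theta_a)\mathbf 1\{a\in S^*\}\big]=q_{a,n}/\nu_{a,n}.$$

Given $\mathcal F_n$, the solution $S_n$ is independent of $\theta$ and has mean $p_n$. Therefore

$$r_n:=\mathbb E\Delta_\theta(S_n)=\mathbb E\Delta_\theta(p_n)=\sum_ar_{a,n},\qquad r_{a,n}:=\mathbb E\big[q_{a,n}/\nu_{a,n}\big].$$

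Let $\mathbb P_\theta$ be the law of the history for fixed means $\theta$. Define the finite measure

$$\mathbb Q_a:=\int\mathbb P_{(\tau_a,\theta_{-a})}\;v_a(\tau_a)\,h_{a,1}(\tau_a)\prod_{b\ne a}h_{b,1}(\theta_b)\,d\theta_{-a}.$$

Under it, element $a$ sits exactly at its threshold. By Bayes' rule, the density of $\mathbb P_\theta$ with respect to $\mathbb P$ on $\mathcal F_n$ is $\prod_bh_{b,n}(\theta_b)/h_{b,1}(\theta_b)$. Hence $\mathbb Q_a$ has density $q_{a,n}$ on $\mathcal F_n$, and

$$r_{a,n}=\int\nu_{a,n}^{-1}\,d\mathbb Q_a .$$

Under every $\mathbb P_\theta$, and therefore under $\mathbb Q_a$, element $a$ is selected with conditional probability $p_{a,n}$. It follows that

$$r_{a,n}-r_{a,n+1}=\mathbb E\Big[\frac{q_{a,n}\,p_{a,n}}{\nu_{a,n}(\nu_{a,n}+1)}\Big]\ge\frac12\,\mathbb E\Big[\frac{q_{a,n}\,p_{a,n}}{\nu_{a,n}^2}\Big].\tag{A-9}$$

In particular, each $r_{a,n}$ is nonincreasing in $n$.

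**Step 2 (The posterior defines a rule).** Fix a history. Let $Y_a:=\mu_{a,n}-\theta_a$ have its posterior law, and let $\sigma_a:=w_a/\sqrt{\nu_{a,n}}$. Integration by parts in (A-8) gives

$$\mathbb E_n[Y_af'(Y_a)]=\mathbb E_n\big[v_a(\theta_a)f''(Y_a)\big]/\nu_{a,n}$$

for smooth $f$ with bounded second derivative. For convex such $f$ and independent $G_a$, the function

$$u\mapsto\mathbb E_nf\big(\sqrt u\,Y_a+\sqrt{1-u}\,\sigma_aG_a\big)$$

has derivative $\frac12\mathbb E_n[(v_a(\theta_a)/\nu_{a,n}-\sigma_a^2)f'']\le0$ on $(0,1)$. Thus $\sigma_aG_a$ dominates $Y_a$ in convex order.

By Strassen (1965), convex domination is equivalent to the existence of a coupling with $\mathbb E[\sigma_aG_a\mid Y_a]=Y_a$. Take these couplings independently across elements, and define the rule $x(G):=\mathbb E[S^*\mid G]$. Its profile has $\lambda=p_n$ and

$$\sigma_am_a=\mathbb E_n\big[Y_a\mathbf 1\{a\in S^*\}\big]=q_{a,n}/\nu_{a,n},$$

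so that $w_am_a=q_{a,n}/\sqrt{\nu_{a,n}}$. By (3), for every history, every vector $\theta$ and every $t\ge2$,

$$3\sum_{a\in C}\frac{q_{a,n}}{\sqrt{\nu_{a,n}(1+tp_{a,n})}}\le\Delta_\theta(p_n)+V_t(\theta;3w\mathbf 1_C).\tag{A-10}$$

At $n=1$, the same rule and Lemma A.1 give

$$r_{a,1}\le w_a\min\big\{1,\pi_a\sqrt{2\ln(1/\pi_a)}\big\}.$$

**Step 3 (Solving the recursion).** Put $\Phi_C:=\sum_{a\in C}\phi_aw_a^2$ and $\varrho:=\sum_{a\notin C}r_{a,1}$. For both types of element, $w_a\le3\phi_aw_a^2$. Consequently $r_1\le\varrho+3\Phi_C$, and Theorem 4.4 gives

$$\mathbb EV_t(\theta;3w\mathbf 1_C)\le K\Phi_C\ln^2t/t .$$

For $\nu\ge1$ and $p\ge0$,

$$\frac1\nu\le\frac{\sqrt2}{\sqrt{\nu(1+tp)}}+\frac{tp}{\nu^2}.$$

Indeed, the second term suffices if $tp\ge\nu$, and the first suffices otherwise. Multiply by $q_{a,n}$, sum over $a\in C$ and take expectations. Using (A-9), (A-10) and $\sqrt2/3\le1/2$, we obtain

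$$r_n\le\varrho+\tfrac12\big(r_n+K\Phi_C\ln^2t/t\big)+2t\,(r_n-r_{n+1}).$$

For $n\ge16$, take $t=n/8$ and rearrange:

$$r_{n+1}\le\Big(1-\frac2n\Big)r_n+\frac{4\varrho}{n}+\frac{K\Phi_C\ln^2n}{n^2}.$$

Multiplying by $n(n-1)$ makes this recursion telescope, and

$$n(n-1)\,r_{n+1}\le210\,r_{16}+4n^2\varrho+Kn\,\Phi_C\ln^2n .$$

Since $r_n\le r_1\le\varrho+3\Phi_C$ for all $n$, this proves the per-period bound. Taking $C=A$ and summing over $n\le N$ proves the bound on the Bayes regret. ∎
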